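# Sharp generalization bounds from the local effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas, Sutter, Figalli and Woerner bounded the generalization error of a model by its local effective dimension. Their bound contains an unspecified constant depending on the number $d$ of parameters, and it evaluates the effective dimension at a resolution that grows with the sample size $n$. Under the same regularity assumptions, we prove a bound with universal constants. Its leading term is the effective dimension at a resolution independent of $n$, and $d$ appears explicitly only in a term of order $1/n$. If the Fisher information is computed on the training inputs, this term disappears and full rank is not needed. We show that the leading term is optimal for every Fisher spectrum. The main tool is an extension of the chaining estimate for ellipsoids to metrics whose eigenvectors vary with the parameter.

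## 1 Introduction

A model with many parameters often responds to only a few combinations of them. One would like its generalization error to be governed by the number of these combinations. The local effective dimension of Abbas, Sutter, Figalli and Woerner [1] counts them through the spectrum of the Fisher information on a ball of parameters. The main theorem of [1] bounds the generalization error on that ball in terms of this count.

That theorem does not yet separate the effective dimension from the number of parameters. Its failure probability contains a factor $c_d(1+\varepsilon\Lambda)^d$, where $\varepsilon$ is the radius of the ball, $\Lambda$ is the Lipschitz constant of the logarithm of the Fisher information, and $c_d$ is unspecified. For large enough $c_d$, the inequality holds whatever the spectrum is (see Section 4.3). The tightness of the bound was left open in [1].

We address both points with the following results.

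- We remove the factor $c_d(1+\varepsilon\Lambda)^d$ and the logarithmic loss in $n$. The leading term of the new bound is $\sqrt{d_{\rm eff}(\kappa_*)\log\kappa_*/n}$, where $d_{\rm eff}(\kappa_*)$ is the local effective dimension at an explicit resolution $\kappa_*$ independent of $n$ (Theorem 3).
- For the Fisher information on the training inputs, we prove a bound that contains no $d$ and allows singular matrices (Theorem 4).
- For every positive definite Fisher matrix, we construct a model attaining the leading term up to a universal constant (Theorem 7).
- Theorem 3 contains a term of order $d/n$, and $\kappa_*$ is exponential in $\varepsilon\Lambda$. We show that neither feature can be removed (Proposition 8).

| Bound | Regularity assumption | Leading term | Other dependence on $d$ |
|---|---|---|---|
| Abbas et al. [1] | $\log F$ Lipschitz | $\sqrt{d_{\rm eff}(\kappa)\log\kappa/n}$, with $\kappa\propto n/\log n$ | $\sqrt{(\log c_d+d\log(1+\varepsilon\Lambda))/n}$ |
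| Datres et al. [4] | $F$ Lipschitz | $(\log n/n)^{3/8}$ | dimension at least $2d/3$ |
| Ky [5] | loss Lipschitz in one fixed metric $G$ | $\varepsilon\sqrt{\operatorname{tr}G/n}$ | none |
| Theorem 3 | $\log F$ Lipschitz | $\sqrt{d_{\rm eff}(\kappa_*)\log\kappa_*/n}$ | $d/n$ |
| Theorem 4 | $\log(F_n+\rho\,\mathrm{id})$ Lipschitz | the same for $F_n$, plus $\varepsilon\sqrt\rho$ | none |

**Table 1: Generalization bounds based on the Fisher information.** Constants describing the loss and the regularity are suppressed.

## 2 Preliminaries

Throughout, $C,c>0$ are universal constants that may change between lines. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$.

### 2.1 Related work

The effective dimension was introduced in [3], related to generalization in [2], and localized in [1]. Datres et al. [4] allowed singular Fisher matrices by using a two-scale effective dimension. Their dimension is at least $2d/3$, and their rate is $(\log n/n)^{3/8}$.

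Ky [5, 6] bounds the generalization error by a Gaussian width when every individual loss is Lipschitz in a single fixed Fisher metric. He gives lower bounds for exponential families and for small Fisher balls. Our metric varies with the parameter and controls the losses only in mean square. We also obtain a log-determinant in place of the larger trace. Li and Xu [7] prove pointwise bounds for fully connected networks in terms of layerwise feature spectra. Kharel et al. [8] use an effective dimension at local minimizers of regularized least squares. These two results concern particular architectures or learning rules and are not directly comparable with ours.

For a constant metric, our geometric estimate is a truncated form of the classical chaining bound for ellipsoids [9, Chapter 2], whose dyadic block decomposition we keep. To handle a varying metric, we adapt several known ideas:

- Fourier filters for comparing spectral subspaces [12, 13];
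- the argument behind Ekeland's variational principle [14];
- successive rounding, as in Babai's algorithm [15];
- the use of the norm as a potential that pays for the steps of a chain [9, 11].

### 2.2 Generalization error

Consider a model $p(x,y;\theta)=p(y|x;\theta)p(x)$, where $p(x)$ is the input distribution of the data. Fix a ball $\mathcal B=\theta^\star+\varepsilon\mathbb B$ of volume $V_\varepsilon$. As in the volume formula of [1], the ball is contained in the parameter space.

Given a loss $\ell:\mathrm P(\mathcal Y)\times\mathrm P(\mathcal Y)\to\mathbb R$, put $\ell_\theta(x,y)=\ell(p(\cdot|x;\theta),\delta_y)$. For i.i.d. data $(x_l,y_l)_{l=1}^n$, define
$$R(\theta)=\mathbb E\,\ell_\theta(x,y),\qquad R_n(\theta)=\frac1n\sum_{l=1}^n\ell_\theta(x_l,y_l),\qquad \Delta_n=\sup_{\theta\in\mathcal B}|R(\theta)-R_n(\theta)|.$$
We use two assumptions on the loss and the model.

**(A1)** The loss takes values in $[-B/2,B/2]$ and is $M_2$-Lipschitz in its first argument for the total variation distance TV.

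**(A2)** $\mathrm{TV}(p(\cdot|x;\theta),p(\cdot|x;\theta'))\le M_1|\theta-\theta'|$ for all $x$ and all $\theta,\theta'\in\mathcal B$.

Together they make $\ell_\theta$ Lipschitz in $\theta$ with constant $M=M_1M_2$, which is the purpose of the corresponding assumptions in [1]. Measuring $\theta-\theta'$ in the supremum norm, as in [1, Appendix B], would only strengthen (A2).

For a metric space $(T,\varrho)$ and $a\in\{1,2\}$, let
$$\gamma_a(T,\varrho)=\inf\,\sup_{u\in T}\sum_{m\ge0}2^{m/a}\varrho(u,T_m).$$
The infimum runs over subsets $T_m\subset T$ with $|T_0|=1$ and $|T_m|\le2^{2^m}$. We need three standard results.

**Generic chaining** [9, Chapter 2], [10, Theorem 3.5]. Suppose a separable process satisfies $\mathbb P(|X_u-X_v|>\sqrt t\,\varrho_2(u,v)+t\varrho_1(u,v))\le2e^{-t}$ for all $t>0$. Then
$$\mathbb E\sup_{u\in T}|X_u-X_{u_0}|\le C\big(\gamma_2(T,\varrho_2)+\gamma_1(T,\varrho_1)\big).\tag{1}$$
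Moreover, $\gamma_1(T,\varrho)\le C\int_0^\infty\log\mathcal N(T,\varrho,r)\,dr$, where $\mathcal N$ is the covering number.

**Bounded differences** [17, Chapter 6]. If changing one data point changes a statistic $Z$ by at most $b/n$, then
$$\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2b^2/(8n)},\qquad \mathbb P(Z\ge\mathbb EZ+\xi)\le e^{-2n\xi^2/b^2}.\tag{2}$$

**Rademacher bound** [16, Theorem 3.3, applied to $\pm\ell$]. Let $\epsilon_l$ be independent uniform signs. With probability at least $1-\delta$,
$$\Delta_n\le2\,\mathbb E_\epsilon\sup_{\theta\in\mathcal B}\frac1n\sum_l\epsilon_l\ell_\theta(x_l,y_l)+3B\sqrt{\frac{\log(4/\delta)}{2n}}.\tag{3}$$

### 2.3 Fisher information

We assume that $\theta\mapsto\sqrt{p(\cdot|x;\theta)}$ is continuously differentiable in $L^2$ for each $x$. The Fisher information at the input $x$ is
$$F_x(\theta)=4\int\nabla_\theta\sqrt{p(y|x;\theta)}\;\nabla_\theta\sqrt{p(y|x;\theta)}^{\,\mathsf T}dy .$$
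The usual Fisher information is $F=\mathbb E_xF_x$, and its version on the training inputs is $F_n=\frac1n\sum_lF_{x_l}$.

Call a matrix field $G$ *$\Lambda$-regular* if it is positive definite and $\|\log G(\theta)-\log G(\theta')\|\le\Lambda|\theta-\theta'|$. This property is unaffected by normalizing $G$. The remaining assumption of [1] is:

**(A3)** $F$ is $\Lambda$-regular on $\mathcal B$.

Regularity does not make $F(\theta)$ and $F(\theta^\star)$ comparable as quadratic forms. For example, let $v=(\cos(\theta_1/K),\sin(\theta_1/K))$ and $\log F=-K(\mathrm{id}-vv^{\mathsf T})$. This field is $1$-regular for every $K$. However, $F_{22}$ equals $e^{-K}$ at $\theta_1=0$ and is at least $\sin^2(1/K)$ at $\theta_1=1$. We therefore cannot freeze the metric at the centre of the ball.

## 3 Effective dimension

### 3.1 Local effective dimension

We let the resolution in the definition of [1] be a free parameter.

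**Definition 1.** For a positive semidefinite matrix field $G$ on $\mathcal B$ and $s>0$, let
$$\mathcal D_G(s)=2\log\left(\frac1{V_\varepsilon}\int_{\mathcal B}\sqrt{\det(\mathrm{id}+sG(\theta))}\,d\theta\right).$$
Put $\tau=\frac1{dV_\varepsilon}\int_{\mathcal B}\operatorname{tr}F$. The *local effective dimension at resolution* $\kappa$ is determined by
$$d_{\rm eff}(\kappa)\log\kappa=\mathcal D_F(\kappa/\tau).$$

The quantity $d_{n,\gamma,\varepsilon}$ of [1] is $d_{\rm eff}(\kappa_{n,\gamma})$, where $\kappa_{n,\gamma}=\gamma n/(2\pi\log n)$ and $\gamma\in(2\pi\log n/n,1]$. Only the product $d_{\rm eff}(\kappa)\log\kappa$ enters the bounds. It is nonnegative and increasing for all $\kappa>0$.

### 3.2 Chaining in a varying metric

Let $g$ be an $L$-regular field on $\mathbb B$. Define $\operatorname{dist}_g(u,v)$ as the infimum of $\int|g(z(t))^{1/2}z'(t)|\,dt$ over piecewise linear paths in $\mathbb B$ from $u$ to $v$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $g(0)$, and put
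$$\sigma_i=e^{2\pi L}\sqrt{\lambda_i},\qquad\sigma_{d+1}=0.$$

**Proposition 2.** For every $k\in\{0,\dots,d\}$ there is a set $T\subset\mathbb B$, equal to $\mathbb B$ when $k=d$, such that
$$\sup_{u\in\mathbb B}\operatorname{dist}_g(u,T)\le5\sigma_{k+1},\qquad \gamma_2\big(T,\min\{1,\operatorname{dist}_g\}\big)\le C\Big(\sum_{i\le k}\log(1+\sigma_i^2)\Big)^{1/2}.$$

The proof is in Appendix A. The estimate requires no spectral gap, and $C$ depends on neither the dimension nor the condition number.

## 4 Generalization at a fixed resolution

### 4.1 Generalization error bounds

With $\kappa=\kappa_{n,\gamma}$ and $\xi=4M\varepsilon/\sqrt\kappa$, the main theorem of [1] reads
$$\mathbb P(\Delta_n\ge\xi)\le c_d(1+\varepsilon\Lambda)^d\,\kappa^{d_{\rm eff}(\kappa)/2}\exp\Big(-\frac{n\xi^2}{2B^2}\Big).\tag{4}$$
We use instead the resolution
$$\kappa_*=\tau s_*,\qquad s_*=e^{14\varepsilon\Lambda}\Big(\frac{M_2\varepsilon}B\Big)^2,$$
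so that $\mathcal D_F(s_*)=d_{\rm eff}(\kappa_*)\log\kappa_*$.

**Theorem 3.** Assume (A1)–(A3). For all $n\ge1$ and $\xi>0$,
$$\mathbb P\left(\Delta_n\ge CB\sqrt{\frac{1+\mathcal D_F(s_*)}n}+CB\,\frac dn\log\Big(1+\frac{M\varepsilon}B\Big)+\xi\right)\le\exp\Big(-\frac{2n\xi^2}{B^2}\Big).$$

The next bound is computed from the sample and can be informative when $d\gg n$.

**Theorem 4.** Assume only (A1), and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\rho,\Lambda\ge0$ such that $F_n+\rho\,\mathrm{id}$ is $\Lambda$-regular on $\mathcal B$:
$$\Delta_n\le CB\sqrt{\frac{\mathcal D_{F_n}(s_*)+\log(4/\delta)}n}+Ce^{7\varepsilon\Lambda}M_2\varepsilon\sqrt\rho .$$

### 4.2 Proof of Theorems 3 and 4

We write $\theta=\theta^\star+\varepsilon u$ and index the losses by $u\in\mathbb B$. Let $\nu$ be either the data distribution or the empirical distribution, and let $G=\mathbb E_\nu F_x$. Suppose that $G+\rho\,\mathrm{id}$ is $\Lambda$-regular. Then
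$$g(u)=\Big(\frac{M_2\varepsilon}B\Big)^2\big(G(\theta^\star+\varepsilon u)+\rho\,\mathrm{id}\big)$$
is $L$-regular with $L=\varepsilon\Lambda$.

**Lemma 5.** For $u,v\in\mathbb B$, we have $\|\ell_u-\ell_v\|_{L^2(\nu)}\le B\min\{1,\operatorname{dist}_g(u,v)\}$.

*Proof.* The Cauchy–Schwarz inequality gives $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2$. Hence, for any path $z$ from $u$ to $v$,
$$|\ell_u(x,y)-\ell_v(x,y)|\le\frac{M_2\varepsilon}2\int\big|F_x(\theta^\star+\varepsilon z(t))^{1/2}z'(t)\big|\,dt.$$
Take the $L^2(\nu)$ norm, apply Minkowski's integral inequality, and optimize over paths. The bound by $B$ follows from (A1). ∎

**Lemma 6.** There is a $k$, equal to $d$ if $\rho=0$, such that $\sigma_{k+1}^2\le2s_*\rho$ and
$$\sum_{i\le k}\log(1+\sigma_i^2)\le2\min_{\theta\in\mathcal B}\log\det(\mathrm{id}+s_*G(\theta))\le2\mathcal D_G(s_*).$$

*Proof.* Let $\mu_1(\theta)\ge\dots\ge\mu_d(\theta)$ be the eigenvalues of $G(\theta)$. Let $k$ be the number of indices with $\mu_i(\theta^\star)+\rho>2e^L\rho$. The bound on $\sigma_{k+1}$ follows from $4\pi+1\le14$.

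For $i\le k$, Weyl's inequality applied to the logarithms gives
$$\mu_i(\theta)+\rho\ge e^{-L}(\mu_i(\theta^\star)+\rho)>2\rho.$$
Thus $2\mu_i(\theta)\ge e^{-L}(\mu_i(\theta^\star)+\rho)$, and so $\sigma_i^2\le2s_*\mu_i(\theta)$ for every $\theta$. Now use $\log(1+2t)\le2\log(1+t)$. ∎

*Proof of Theorem 3.* Let $\nu$ be the data distribution, and take $\rho=0$. Put $a=M\varepsilon/B$, so that $\|\ell_u-\ell_v\|_\infty\le B\min\{1,a|u-v|\}$. By Lemma 5 and Bernstein's inequality, the process $X=R_n-R$ satisfies the hypothesis of (1) with
$$\varrho_2=B\sqrt{2/n}\,\min\{1,\operatorname{dist}_g\},\qquad\varrho_1(u,v)=\frac{2B}n\min\{1,a|u-v|\}.$$
Proposition 2 with $k=d$ and Lemma 6 give $\gamma_2(\mathbb B,\varrho_2)\le CB\sqrt{\mathcal D_F(s_*)/n}$. The volume bound for Euclidean covering numbers gives
$$\gamma_1(\mathbb B,\varrho_1)\le\frac{CBd}n\int_0^{\min\{1,2a\}}\log\Big(1+\frac{2a}r\Big)dr\le\frac{CBd}n\log(1+a).$$
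Since $\mathbb E|X_0|\le B/(2\sqrt n)$, inequality (1) bounds $\mathbb E\Delta_n$ by the first two terms in the theorem. Inequality (2) with $b=B$ completes the proof. ∎

*Proof of Theorem 4.* Fix a sample for which (3) holds, and fix any admissible $\rho,\Lambda$. Let $\nu$ be the empirical distribution. Take $k$ from Lemma 6 and $T$ from Proposition 2.

The process $X_u=\frac1n\sum_l\epsilon_l\ell_u(x_l,y_l)$ is centred and satisfies $|X_u-X_v|\le\|\ell_u-\ell_v\|_{L^2(\nu)}$. By Lemma 5, therefore,
$$\sup_{\mathbb B}X\le\sup_TX+5B\sigma_{k+1}.$$
By Hoeffding's inequality, (1) applies on $T$ with the same $\varrho_2$ as above and $\varrho_1=0$. Consequently,
$$\mathbb E_\epsilon\sup_{\mathbb B}X\le CB\sqrt{\mathcal D_{F_n}(s_*)/n}+5B\sqrt{2s_*\rho}.$$
Inserting this in (3) proves the theorem. ∎

### 4.3 Remarks on the bounds

**Comparison with (4).** The right-hand side of (4) is below one only if
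$$\frac{n\xi^2}{B^2}>d_{\rm eff}(\kappa_{n,\gamma})\log\kappa_{n,\gamma}+2\log c_d+2d\log(1+\varepsilon\Lambda).$$
For a fixed model and fixed $\gamma$, this threshold is asymptotic to $d\log n$. The corresponding quantity in Theorem 3 tends to a multiple of $1+\mathcal D_F(s_*)$, at any fixed confidence level. For example, suppose the eigenvalues of $s_*F$ are of order $Ai^{-2}$, with $1\le A\le d^2$. Then $\mathcal D_F(s_*)$ is of order $\sqrt A$ regardless of $d$ and $n$, while the trace is of order $A$.

**The role of $c_d$.** Symmetrization and Proposition 2 with the constant field $g=(M\varepsilon/B)^2\mathrm{id}$ give the standard parameter-counting bound
$$\mathbb E\Delta_n\le CB\sqrt{\big(1+d\log(1+M^2\varepsilon^2/B^2)\big)/n}.\tag{5}$$
This already implies (4) with $c_d=e^{Cd\log(2d)}$. Indeed, let $t=n\xi^2/B^2$, which is at least $M^2\varepsilon^2/B^2$. If $\xi\ge2\mathbb E\Delta_n$, then (2) bounds the probability by $e^{-t/2}$. Otherwise, (5) gives $t\le C(1+d\log(1+t))$. Hence $t\le Cd\log(2d)$ and $c_de^{-t/2}\ge1$. Controlling the constant is thus necessary for the spectrum to play a role.

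**Where to evaluate the spectrum.** By Lemma 6, both theorems hold with $\mathcal D_G(s_*)$ replaced by $\log\det(\mathrm{id}+s_*G(\theta))$ at any one point of the ball. This justifies, for our bounds, the midpoint approximation used in the experiments of [1]. The point may also be the trained parameter. The ball itself must be chosen independently of the sample.

**Dominating fields.** The proof of Theorem 4 works with any field $G\succeq F_n$ in place of $F_n$. In particular, if $F_x\preceq KF$ for all $x$, the term of order $d/n$ in Theorem 3 can be dropped at the cost of replacing $s_*$ by $Ks_*$.

## 5 Tightness results

We first show that the leading term is correct for each spectrum separately.

**Theorem 7.** Let $0<B\le M_2$, let $\varepsilon>0$, and let $F_0$ be any positive definite $d\times d$ matrix. There are a binary model, a data distribution and a loss satisfying (A1)–(A3), with $F\equiv F_0$, $\Lambda=0$ and $M_1\le\sqrt{2\operatorname{tr}F_0}$, such that for all $n\ge1$,
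$$\mathbb E\Delta_n\ge cB\min\left\{1,\sqrt{\frac{1+\mathcal D_F(s_*)}n}\right\}.$$

Since $\Delta_n\le B$, this matches Theorem 3 up to a universal constant whenever $n\ge d^2\log^2(1+M\varepsilon/B)/(1+\mathcal D_F(s_*))$. The next result concerns the other two features of that theorem.

**Proposition 8.** Let $\varepsilon=B=M_2=1$.

(a) For every large $d$, there is a learning problem satisfying (A1)–(A3) with $M_1\le C$, $\Lambda\le C/d$ and $\mathcal D_F(s_*)\le C/d$, such that for all $n\le d^2$,
$$\mathbb P\left(\Delta_n\ge c\min\Big\{1,\frac d{n\log d}\Big\}\right)\ge\frac12.$$
Moreover, (4) can hold under (A1)–(A3) only if $c_d\ge e^{cd/\log d}$ for large $d$.

(b) Theorem 3 is false if $e^{14\varepsilon\Lambda}$ is replaced by $e^{\varepsilon\Lambda/10}$ in the definition of $s_*$.

Both results are proved in Appendix B. They refer to the Euclidean Lipschitz constant in (A2).

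## 6 Discussion

For bounded $\varepsilon\Lambda$ and large $n$, the local effective dimension determines the worst-case generalization error up to constants. The relevant resolution depends on the radius of the ball, the loss and the scale of the Fisher information. It does not depend on the number of samples.

We have not optimized the universal constants. The best coefficient of $\varepsilon\Lambda$ in the exponent lies between $1/10$ and $14$, and a factor $\log d$ separates the two estimates of the $d/n$ term. For large $\varepsilon\Lambda$ or small $n$, the elementary bound (5) can be better than Theorem 3. Whether $\varepsilon\Lambda$ is moderate on balls containing the training trajectories of practical networks is an empirical question that we do not address.

## Appendix A. Proof of Proposition 2

Choose coordinates in which $g(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $W_i=\operatorname{span}(e_i,\dots,e_d)$. We first construct a map that sends directions of small $g(0)$-length to directions of small $g(u)$-length.

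**Lemma 9.** There is a map $O:\mathbb B\to\mathbb R^{d\times d}$ with $O(0)=\mathrm{id}$, $\|O(u)\|\le1$ and $\|O(u)-O(v)\|\le|u-v|/4$, such that
$$|g(u)^{1/2}O(u)^{\mathsf T}z|\le\sigma_i|z|\qquad\text{for all }u\in\mathbb B,\ i\le d,\ z\in W_i.$$

*Proof.* If $L=0$, take $O=\mathrm{id}$. Otherwise put $w=4\pi L$. Let $\varphi(t)=\sqrt{2/w}\cos(\pi t/w)$ for $|t|\le w/2$, and $\varphi(t)=0$ elsewhere. Define $\mu(ds)=|\hat\varphi(s)|^2ds$, using the unitary Fourier transform.

By Plancherel's theorem, $\mu$ is an even probability measure with $\int s^2d\mu=\int(\varphi')^2=\pi^2/w^2$. Thus $\int|s|\,d\mu\le1/(4L)$. Its characteristic function $\chi(t)=\int\varphi(r+t)\varphi(r)\,dr$ vanishes for $|t|\ge w$.

With $A=\log g$, set
$$O(u)=\int e^{\mathrm isA(0)}e^{-\mathrm isA(u)}\,\mu(ds).$$
This matrix is real because $\mu$ is even. It has norm at most one, and $O(0)=\mathrm{id}$. The Lipschitz bound follows from $\|e^{\mathrm isA}-e^{\mathrm isA'}\|\le|s|\,\|A-A'\|$.

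If $A(u)f=af$, then $\langle e_j,O(u)f\rangle=\chi(\log\lambda_j-a)\langle e_j,f\rangle$. This vanishes when $j\ge i$ and $a\ge\log\lambda_i+w$. So for $z\in W_i$, the vector $O(u)^{\mathsf T}z$ is orthogonal to every eigenvector of $g(u)$ with eigenvalue at least $e^w\lambda_i=\sigma_i^2$. The last assertion follows. ∎

We use $U(u)=O(u)u$ as new coordinates. Clearly $|U|\le1$. The identity
$$U(u)-U(v)-(u-v)=(O(u)-\mathrm{id})(u-v)+(O(u)-O(v))v$$
gives
$$|U(u)-U(v)-(u-v)|\le\tfrac12|u-v|.\tag{6}$$

The next lemma adjusts the last coordinates of $U(u)$ at small cost, without leaving the ball.

**Lemma 10.** Let $\Pi$ be the orthogonal projection onto $W_i$, and let $S\subset W_i$ be a closed convex set containing $0$. Let $\delta(u)$ be the Euclidean distance from $\Pi U(u)$ to $S$. For each $u\in\mathbb B$ there is $v\in\mathbb B$ with $\Pi U(v)\in S$ and
$$|u-v|\le4\delta(u),\qquad\operatorname{dist}_g(u,v)\le5\sigma_i\delta(u),\qquad|v|^2\le|u|^2-\tfrac12\delta(u)^2.$$

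*Proof.* Consider the points $v\in\mathbb B$ satisfying
$$\begin{aligned}|u-v|+4\delta(v)&\le4\delta(u),\\ \operatorname{dist}_g(u,v)+5\sigma_i\delta(v)&\le5\sigma_i\delta(u),\\ |v|^2-\tfrac12\delta(v)^2&\le|u|^2-\tfrac12\delta(u)^2.\end{aligned}\tag{7}$$
They form a compact set containing $u$. Let $v$ minimize $\delta$ on this set. It suffices to show that $\delta:=\delta(v)$ is zero, so suppose $\delta>0$.

Let $q$ be the point of $S$ nearest to $a=\Pi U(v)$, and put $z=q-a$. Then $|z|=\delta$. Since $0\in S$, we also have $\langle q,z\rangle\le0$. Set $\zeta=O(v)^{\mathsf T}z$ and $v_h=v+h\zeta$ for small $h>0$. Then $|\zeta|\le\delta$, $|\zeta-z|\le\delta/4$, and
$$\langle v,\zeta\rangle=\langle U(v),z\rangle=\langle a,z\rangle\le-\delta^2.$$
Hence $|v_h|^2\le|v|^2-2h\delta^2+h^2\delta^2$, and in particular $v_h\in\mathbb B$.

By (6), $|\Pi U(v_h)-(a+hz)|\le3h\delta/4$. The point $a+hz$ is at distance $(1-h)\delta$ from $S$, so
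$$(1-7h/4)\delta\le\delta(v_h)\le(1-h/4)\delta.$$

We check that $v_h$ satisfies (7). The first inequality persists because $|v_h-v|\le h\delta$. The second persists because Lemma 9 and the continuity of $g$ give $\operatorname{dist}_g(v,v_h)\le h\sigma_i\delta+o(h)$. The left-hand side of the third changes by at most $(-2h+h^2+7h/4)\delta^2<0$. Since $\delta(v_h)<\delta$, this contradicts the choice of $v$. ∎

Now define
$$T=\{u\in\mathbb B:U(u)_i=0\text{ for all }i>k\}.$$
If $k<d$, Lemma 10 with $i=k+1$ and $S=\{0\}$ proves the first assertion of the proposition. If $k=0$, then $T=\{0\}$ and the proof is finished. Assume from now on that $k\ge1$, and put $D=\sum_{i\le k}\log(1+\sigma_i^2)$.

For $j\ge0$, let $\Pi_j$ be the projection onto the coordinates $i\ge2^j$, and define
$$H_j=\operatorname{span}\{e_i:2^j\le i<2^{j+1},\ i\le k\},\qquad s_j=\begin{cases}\sigma_{2^j},&2^j\le k,\\0,&2^j>k.\end{cases}$$
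Suppose that $u\in T$ and $S\subset\operatorname{span}\{e_i:2^j\le i\le k\}$. Then Lemma 10 for $\Pi_j$ produces a point $v\in T$, with $s_j$ in place of $\sigma_i$. When $2^j>k$, this holds trivially with $v=u$.

Write $\underline s_j=\min\{1,s_j\}$, $\overline s_j=\max\{1,s_j\}$ and $t_m=\sum_{j\le m}4^{j-m}\underline s_j$. Since the $\sigma_i$ are nonincreasing, $\sum_j2^j\log(1+s_j^2)\le2D$. Therefore
$$\sum_j2^j\log\overline s_j\le D,\qquad\sum_j2^j\underline s_j^2\le3D,\qquad\sum_m2^mt_m^2\le CD.\tag{8}$$
The last estimate is Young's inequality for the convolution $2^{m/2}t_m=\sum_{j\le m}2^{-3(m-j)/2}\,2^{j/2}\underline s_j$.

**Lemma 11.** For $m\ge0$ and $\alpha>0$, the set
$$E(m,\alpha)=\{u\in T:\ \Pi_{m+1}U(u)=0,\ \ |\Pi_jU(u)|\le2^{m-j}\alpha\text{ for }0\le j\le m\}$$
can be partitioned into at most $e^{C(2^m+D)}$ sets of $\operatorname{dist}_g$-diameter at most $10\alpha t_m$.

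*Proof.* Put $r_j=4^{j-m}\alpha/\overline s_j$ for $j\le m$. Then $\sum_jr_j\le4\alpha/3$ and $\sum_js_jr_j=\alpha t_m$.

Given $u\in E(m,\alpha)$, start with $v_{m+1}=u$ and $z_{m+1}=0$. For $j=m,\dots,0$, we construct $v_j\in T$ and $z_j\in H_j+\mathbb Rz_{j+1}$ such that
$$\Pi_jU(v_j)\in[0,z_j],\qquad|v_j-v_{j+1}|\le4r_j,\qquad\operatorname{dist}_g(v_j,v_{j+1})\le5s_jr_j.$$

Suppose this has been done down to $j+1$. By (6), $|U(v_{j+1})-U(u)|\le8\alpha$. Thus $\Pi_jU(v_{j+1})$ lies in the ball of radius $9\cdot2^{m-j}\alpha$ in $H_j+\mathbb Rz_{j+1}$, a space of dimension at most $2^{j+1}$. Fix an $r_j$-net of this ball that depends on $u$ only through $z_{j+1}$ and has at most
$$\big(19\cdot8^{m-j}\,\overline s_j\big)^{2^{j+1}}$$
points. Choose a net point $z_j$ within $r_j$ of $\Pi_jU(v_{j+1})$. Lemma 10, applied to $v_{j+1}$ and the segment $S=[0,z_j]$, gives $v_j$.

Partition $E(m,\alpha)$ according to the sequence $(z_m,\dots,z_0)$. By (8), the logarithm of the number of sequences is at most
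$$\sum_{j\le m}2^{j+1}\big(\log19+(m-j)\log8+\log\overline s_j\big)\le C(2^m+D).$$

Suppose that $u$ and $u'$ give the same sequence. Since $\Pi_0=\mathrm{id}$, both $U(v_1)$ and $U(v_1')$ are within $r_0$ of $z_0$. Hence $|v_1-v_1'|\le4r_0$ by (6). As $\|g\|\le e^L\lambda_1\le s_0^2$ on $\mathbb B$, we conclude that
$$\operatorname{dist}_g(u,u')\le4s_0r_0+10\sum_{j=1}^ms_jr_j\le10\alpha t_m.\qquad∎$$

We can now construct the chain. For each $\alpha\in2^{-m}\{1,\dots,12\cdot2^m\}$, choose one point from every cell given by Lemma 11. Together these points form a set $N_m\subset T$ with $\log|N_m|\le C(2^m+D)$.

Fix $u\in T$, and choose $J\ge0$ with $2^{J+1}>k$. Put $u_j=u$ for $j\ge J$. For $j=J,\dots,0$, obtain $u_{j-1}$ from $u_j$ by applying Lemma 10 with $\Pi_j$ and $S=\{0\}$. Let $\beta_j=|\Pi_jU(u_j)|\le1$, which vanishes for $j>J$. Then
$$\Pi_{j+1}U(u_j)=0,\quad|u_j-u_{j-1}|\le4\beta_j,\quad\operatorname{dist}_g(u_j,u_{j-1})\le5s_j\beta_j,\quad\sum_j\beta_j^2\le2.$$
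The last estimate follows by telescoping the third inequality of Lemma 10.

Let $\alpha_m$ be the smallest positive multiple of $2^{-m}$ that is at least $6\sum_{i\le m}2^{i-m}\beta_i$. Then $\alpha_m\le12$, and Young's inequality gives $\sum_m\alpha_m^2\le C$. For $j\le m$, (6) implies
$$|\Pi_jU(u_m)|\le\beta_j+6\sum_{j<i\le m}\beta_i\le2^{m-j}\alpha_m.$$
So $u_m\in E(m,\alpha_m)$, and
$$\operatorname{dist}_g(u,N_m)\le5\sum_{j>m}s_j\beta_j+10\alpha_mt_m.$$

Let $m_0$ be the least nonnegative integer with $2^{m_0}\ge D$. For $j\ge m_0$, we have $\log(1+s_j^2)\le2^{-j}D\le1$, and hence $s_j\le2\underline s_j$. The Cauchy–Schwarz inequality and (8) now give
$$\sum_{m\ge m_0}2^{m/2}\operatorname{dist}_g(u,N_m)\le C\sum_j2^{j/2}\underline s_j\beta_j+10\sum_m2^{m/2}t_m\alpha_m\le C\sqrt D.\tag{9}$$

There is a universal integer $q\ge1$ such that $|N_m|\le2^{2^{m+q}}$ for all $m\ge m_0$. Take $T_m=\{0\}$ for $m<m_0+q$, and $T_m=N_{m-q}$ otherwise. The levels $m\ge m_0+q$ are controlled by (9).

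Since $\operatorname{dist}_g(u,0)\le s_0$, the remaining levels contribute at most $C2^{m_0/2}\underline s_0$ in the truncated metric. This is at most $C\sqrt D$: use $2^{m_0}\le2D$ if $m_0\ge1$, and (8) if $m_0=0$. This proves Proposition 2. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 7

We use random Fourier features [18]. Choose coordinates in which $F_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $x=(w,b)$ have independent coordinates, with $w_i$ uniform on $[-a_i,a_i]$ and $b$ uniform on $[0,2\pi]$. For $\theta=\theta^\star+\varepsilon u$ and $h=B/(4M_2)\le1/4$, define
$$f_u(x)=\sin(\langle w,u\rangle+b),\qquad p(1|x;\theta)=\tfrac12+hf_u(x).$$
Because the phase $b$ is uniform,
$$F=\frac{c_hh^2}{3\varepsilon^2}\operatorname{diag}(a_i^2),\qquad c_h=\mathbb E\frac{\cos^2b}{1/4-h^2\sin^2b}\in[2,8/3].$$
Choose the $a_i$ so that $F=F_0$. Then $a_i^2\ge s_*\lambda_i$. Also $h|w|/\varepsilon\le\sqrt{2\operatorname{tr}F_0}$, which gives (A2).

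Let the label always be $0$, and let $\ell(p,q)$ be $M_2(\mathrm{TV}(p,q)-\frac12)$ clipped to $[-B/2,B/2]$. Then $\ell_\theta=Bf_u/4$ and $R=0$. Hence $\Delta_n=BZ/4$, where
$$Z=\sup_{u\in\mathbb B}\Big|\frac1n\sum_lf_u(x_l)\Big|.$$

Put $D_1=\sum_i\min\{1,a_i^2\}$ and $D_2=\sum_i\max\{0,\log(a_i/32)\}$. Since $\mathcal D_F(s_*)\le8D_1+2D_2$, it suffices to prove
$$\mathbb EZ\ge c\min\{1,\sqrt{D/n}\}\qquad\text{for each }D\in\{1,D_1,D_2\}.$$

*The case $D=1$.* Take $u=0$, and apply the moment inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ to $S=\sum_l\sin b_l$.

*The case $D=D_1$.* The vectors $w_l'=\operatorname{sign}(\cos b_l)w_l$ are i.i.d. copies of $w$, independent of the phases. Define
$$t=\min\{1,\sqrt{n/D_1}\},\qquad r_i=\frac{t\min\{1,a_i^2\}}{a_i\sqrt{D_1}},\qquad\zeta_i=\operatorname{sign}\sum_lw'_{l,i},\qquad u_i=r_i\zeta_i.$$
Then $|u|\le1$, $\sum_i(r_ia_i)^2\le1$ and $\sum_ir_ia_i=t\sqrt{D_1}$. Comparing $u$ with $-u$ gives $Z\ge\frac1n\sum_l|\cos b_l|\sin\langle w'_l,u\rangle$. Independence of the coordinates then yields
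$$\mathbb EZ\ge\frac2\pi\operatorname{Im}\prod_i(p_i+\mathrm iq_i),\qquad p_i=\frac{\sin(r_ia_i)}{r_ia_i},\quad q_i=\mathbb E\big[\zeta_i\sin(r_iw'_{1,i})\big].$$
We have $p_i\ge1-(r_ia_i)^2/6$, so the product has modulus at least $5/6$.

By symmetry, $\mathbb E[\zeta_i\,|\,w'_{1,i}]$ has the sign of $w'_{1,i}$. Also $|r_iw'_{1,i}|\le1$. Thus $q_i$ lies between $\sin1$ and $1$ times
$$r_i\,\mathbb E[\zeta_iw'_{1,i}]=\frac{r_i}n\,\mathbb E\Big|\sum_lw'_{l,i}\Big|.$$
The moment inequality gives $cr_ia_i/\sqrt n\le q_i\le r_ia_i/\sqrt n$. The argument $\sum_i\arctan(q_i/p_i)$ of the product therefore lies between $ct\sqrt{D_1/n}$ and $6/5<\pi/2$. This proves the claim, because $t\sqrt{D_1/n}=\min\{1,\sqrt{D_1/n}\}$.

*The case $D=D_2$.* We compare the law $P$ of the sample with a mixture of tilted laws. By a volume comparison in the coordinates with $a_i>32$, there is a finite set $V\subset\mathbb B$ with $|V|\ge e^{D_2}$ whose image under $\operatorname{diag}(a_i)$ is $32$-separated. We have $\mathbb Ef_u^2=1/2$. For distinct $u,v\in V$, the inequality $|\sin r/r|\le(1+r^2/3)^{-1/2}$ gives
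$$|\mathbb Ef_uf_v|=\frac12\prod_i\left|\frac{\sin(a_i(u_i-v_i))}{a_i(u_i-v_i)}\right|\le\frac1{32}.$$

Put $t=\min\{1,\sqrt{D_2/n}\}$. Let $Q$ be the law obtained by choosing $u$ uniformly from $V$ and then drawing the inputs independently with relative density $1+tf_u$. Then $\mathbb E_QZ\ge t/2$, and
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\frac1{|V|^2}\sum_{u,v}(1+t^2\mathbb Ef_uf_v)^n\le e^{nt^2/32}+\frac{e^{nt^2/2}}{|V|}\le2e^{nt^2/32}.$$
By Jensen's inequality, $\mathrm{KL}(Q\|P)\le1+nt^2/32$. The variational formula for relative entropy and (2) with $b=2$ give
$$\mathbb E_QZ-\mathbb E_PZ\le\sqrt{2\,\mathrm{KL}(Q\|P)/n}\le t/4+\sqrt{2/n}.$$
Hence $t/4\le\mathbb EZ+\sqrt{2/n}\le C\,\mathbb EZ$, where the last step uses the case $D=1$. ∎

### B.2 Proof of Proposition 8

Take $\theta^\star=0$. Choose $N=\lfloor e^{d/256}\rfloor$ unit vectors $v_j$ with pairwise inner products at most $1/8$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. The caps $\{\theta\in\mathbb B:\langle\theta,v_j\rangle>3/4\}$ are disjoint, because $|v_i+v_j|\le3/2$ for $i\ne j$.

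Let $\psi:[-1,1]\to[0,1]$ be a $C^1$ function that vanishes on $[-1,3/4]$ and satisfies $\psi(1)=1$. Let $p_0$ be the probability of label $1$ in the model of Theorem 7, with Fisher matrix $F_0$. Append independent Bernoulli($\eta$) variables $\omega_1,\dots,\omega_N$ to its input, and put
$$p_1=\frac12+\frac12\sin\Big(\sum_j\omega_j\psi(\langle\theta,v_j\rangle)\Big).$$
The model with four label probabilities $\frac12(p_1,1-p_1,p_0,1-p_0)$ has Fisher information
$$F(\theta)=\frac12F_0+\frac\eta2\sum_j\psi'(\langle\theta,v_j\rangle)^2\,v_jv_j^{\mathsf T}.\tag{10}$$
At each $\theta$, at most one summand is nonzero.

Let the observed label always be the first one, and take $\ell=\mathrm{TV}-\frac12$. Write $\bar\omega_j$ for the sample mean of $\omega_j$. Evaluating the risks at $\theta=v_j$ gives
$$\Delta_n\ge\frac{\sin1}4\max_j|\bar\omega_j-\eta|.\tag{11}$$

*(a)* Take $\psi(t)=(4t-3)_+^2$, $\eta=d^{-4}$ and $F_0=\operatorname{diag}(d^{-1},d^{-3},\dots,d^{-3})$. Then $M_1$ can be taken to be a universal constant. The field $F$ is $Cd^{-4}$-Lipschitz and satisfies $F\succeq\frac12d^{-3}\mathrm{id}$. The matrix logarithm is $1/\lambda$-Lipschitz on matrices bounded below by $\lambda\,\mathrm{id}$, so $\Lambda\le C/d$. Furthermore, $1/(2d)\le\operatorname{tr}F\le1/d$, which gives $\mathcal D_F(s_*)\le C/d$.

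Let $n_0=\min\{n,\lfloor\log N/(4\log d)\rfloor\}$, so that $\eta^{n_0}\ge1/N$. With probability at least $1-(1-1/N)^N\ge1/2$, some $\omega_j$ equals one on each of the first $n_0$ inputs. On this event, (11) gives $\Delta_n\ge c(n_0/n-d^{-4})$, which proves the stated bound for $n\le d^2$.

For the assertion about $c_d$, take $n=\lfloor d/\log d\rfloor$, so that $\mathbb P(\Delta_n\ge c)\ge1/2$. Fix a universal $\kappa>1$ with $4M/\sqrt\kappa\le c$. For large $d$, this equals $\kappa_{n,\gamma}$ for an admissible $\gamma$. Since $\tau\ge1/(2d^2)$, formula (10) and Hadamard's inequality give $\det(\mathrm{id}+\kappa F/\tau)\le Cd$. Also $(1+\Lambda)^d\le C$. Thus (4) forces $1/2\le Cc_d\sqrt d\,e^{-cn}$, as required.

*(b)* For large $\beta$, put $K=\cosh(\beta/4)-1$ and take
$$\psi(t)=\frac{\cosh(\beta(t-3/4)_+)-1}K,\qquad\eta=\frac12,\qquad F_0=\lambda\,\mathrm{id},\qquad\lambda=\frac{\beta^2}{2K^2}.$$
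By (10),
$$\log F(\theta)=\log(\lambda/2)\,\mathrm{id}+2\sum_j\log\cosh\big(\beta(\langle\theta,v_j\rangle-3/4)_+\big)\,v_jv_j^{\mathsf T}.$$
So (A3) holds with $\Lambda=2\beta$, and $\lambda\le e^{-\Lambda/5}$ for large $\beta$. All but one eigenvalue of $F(\theta)$ equal $\lambda/2$, and the remaining one is at most $C\beta^2$. Therefore
$$\mathcal D_F(e^{\Lambda/10})\le de^{-\Lambda/10}+C\Lambda.$$
The modified theorem would imply
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E\Delta_n\le C\sqrt{de^{-\Lambda/10}+\Lambda}.$$
On the other hand, (11), the central limit theorem and Fatou's lemma give
$$\liminf_{n\to\infty}\sqrt n\,\mathbb E\Delta_n\ge c\sqrt{\log N}\ge c\sqrt d.$$
Taking first $\Lambda$ and then $d$ large gives a contradiction. ∎
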